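# THE COST OF NONREVERSIBILITY IN LOGARITHMIC SOBOLEV BOUNDS FOR FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Diaconis and Saloff-Coste used the log-Sobolev constant $\alpha$ of a finite continuous time Markov chain to bound hypercontractivity, entropy decay and chi-square mixing. All three bounds lose a factor 2 when the chain is not reversible. We show that all three losses are real. We find the exact time, in units of $1/\alpha$, after which every chain is contractive from $\ell^p$ to $\ell^q$, $1<p<q<\infty$. Neither this time nor the entropy rate $2\alpha$ can be improved, even for random walks on symmetric groups. Among doubly stochastic chains on $n$ points, the worst ratio between the chi-square mixing time of a chain and that of its additive reversibilization is shown to be $(1+o(1))\log\log n$. A ratio of this order occurs for Eulerian directed multigraphs of bounded degree.

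## 1. Introduction

Let $K$ be an irreducible Markov kernel on a finite set, with stationary measure $\pi$. Write $H_t=e^{-t(I-K)}$ and $h_t^x(y)=h_t(x,y)=H_t(x,y)/\pi(y)$. The log-Sobolev constant $\alpha$ is the largest number such that
$$\alpha\operatorname{Ent}(f^2)\le \mathcal E(f,f)\quad\text{for all } f,$$
where $\mathcal E(f,g)=\langle (I-K)f,g\rangle$ and $\operatorname{Ent}(g)=E(g\log g)-Eg\log Eg$. For a probability measure $\mu$, set $\operatorname{Ent}(\mu)=\operatorname{Ent}(\mu/\pi)$. The constant $\alpha$ depends only on $\pi$ and the additive reversibilization $Q=\frac12(K+K^*)$.

We measure convergence to stationarity by
$$\tau_p(K)=\inf\{t:\max_x\|h_t^x-1\|_p\le 1/e\},\quad p=1,2,$$
$$\tau_\infty(K)=\inf\{t:\max_{x,y}|h_t(x,y)-1|\le 1/e^2\}.$$
Thus $\tau_1\le\tau_2\le\tau_\infty$, and $\tau_\infty=2\tau_2$ for reversible chains.

Diaconis and Saloff-Coste ([5], Theorems 3.5–3.7) proved the following bounds. In the last row, $\pi$ is uniform on $n\ge3$ points and $\ell=\log\log n$.

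| | Reversible chains | All chains |
|---|---|---|
| $H_t$ is a contraction from $\ell^2$ to $\ell^q$ for | $q\le 1+e^{4\alpha t}$ | $q\le 1+e^{2\alpha t}$ |
| $\operatorname{Ent}(\mu H_t)/\operatorname{Ent}(\mu)$ is at most | $e^{-4\alpha t}$ | $e^{-2\alpha t}$ |
| $\tau_2$ is at most | $(\ell+4)/(4\alpha)$ | $(\ell+2)/(2\alpha)$ |

The last entry is their Theorem 3.7 with $c=2$, combined with the fact that the spectral gap is at least $2\alpha$. Applying it to $K$ and $K^*$, and using their Corollary 3.11 for $Q$, gives
$$\tau_2(K)\le\frac{\ell+2}{2\alpha},\qquad \tau_\infty(K)\le\frac{\ell+2}{\alpha},\qquad \tau_2(Q)\ge\frac1{2\alpha}.\tag{1.1}$$

The factor 2 between the two columns comes from a convexity inequality. One might suspect that it is an artifact, since drift often accelerates convergence [4]. The purpose of this paper is to determine how far the second column can be improved.

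For $1<p<q<\infty$, with conjugate exponents $p',q'$, set
$$T(p,q)=\begin{cases}\frac12\log(q/p),&2\le p,\\[2pt] \frac12\log(p'q/4),&p<2<q,\\[2pt] \frac12\log(p'/q'),&q\le2.\end{cases}$$

**THEOREM 1.1.** (i) *Every irreducible finite chain satisfies $\|H_t\|_{p\to q}\le1$ for $\alpha t\ge T(p,q)$.*

(ii) *There are random walks on the symmetric groups $\mathfrak S_n$ with the following properties. For each fixed $s>0$, as $n\to\infty$,*
$$\|H_{s/\alpha}\|_{p\to q}\to\infty\quad\text{whenever } s<T(p,q),$$
*and*
$$\sup_{\mu\ne\pi}\frac{\operatorname{Ent}(\mu H_{s/\alpha})}{\operatorname{Ent}(\mu)}\to e^{-2s}.$$

Thus $T(p,q)$ is the nonreversible counterpart of the classical time $\frac14\log[(q-1)/(p-1)]$ of [7]. For $p=2$, the exponent $1+e^{2\alpha t}$ can be raised to $2e^{2\alpha t}$ and no further.

The second result shows that a single Dirichlet form can attain all the bounds in (1.1) to first order.

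**THEOREM 1.2.** *There is a constant $C$ such that, for each large $n$, some irreducible doubly stochastic $n\times n$ matrix $K$ satisfies*
$$\tau_1(K)\ge\frac{\ell-\log\ell-C}{2\alpha},\qquad \tau_\infty(K)\ge\frac{\ell-\log\ell-C}{\alpha},\qquad \tau_2(Q)=\frac{1+o(1)}{2\alpha},$$
*where $\ell=\log\log n$. Further, for $p=2$ and $p=\infty$,*
$$\ell-\log\ell-C\le\sup_K\frac{\tau_p(K)}{\tau_p(Q)}\le\ell+2,\tag{1.2}$$
*the supremum being over all irreducible doubly stochastic $n\times n$ matrices.*

The chains in Theorems 1.1 and 1.2 have unbounded degree. The order of magnitude in (1.2) does not require this.

**THEOREM 1.3.** *There are constants $d$ and $c>0$, and strongly connected directed multigraphs with $n\to\infty$ vertices and all in-degrees and out-degrees equal to $d$, on which simple random walk satisfies*
$$\tau_1(K)\ge c\,\tau_\infty(Q)\log\log n.$$

Here $Q$ is the simple random walk obtained by forgetting the orientations. Loops are allowed.

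**EXAMPLE 1.1.** *The mechanism, informally.* Let a particle fall from height $k$ to height $k-1$ at rate $4k$. We want height $k$ to have stationary mass about $e^{-\sqrt k}$. This is arranged by feeding every height from a large reservoir. In the reversibilization, the feeding edges also serve as exits, at a rate of about $\sqrt k=\log(1/\pi(k))$. This gives $\alpha\approx1$ and bounded mixing time. The original chain never takes these exits. Its height decays like $e^{-4t}$, so $\log(1/\pi(X_t))$ decays like $e^{-2t}$.

Section 2 contains preliminaries and the proof of Theorem 1.1(i). Section 3 builds a card shuffle in which each card moves as in Example 1.1, and proves Theorem 1.2. Section 4 shows that the whole deck has a log-Sobolev constant at least $1-o(1)$, and completes the proof of Theorem 1.1. Section 5 treats Eulerian graphs. An inequality for random subsets is deferred to the Appendix.

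We close with earlier work. Part (i) of Theorem 1.1 is a routine sharpening of the argument in [5], and Miclo's discrete time exponent [12] already has the same form. The new content lies in the examples. The rate $2\alpha$ is still the general bound quoted in the recent note [14], which shows that $\|H_t\|_{p\to q}\le 1$ forces entropy to contract by the factor $p/q$. We know of no earlier proof that this rate is optimal.

Kozma [9] built reversible chains in which sets of mass $e^{-x}$ are left at a rate proportional to $x$, on many scales at once. Hermon [8] used this idea, with expanders and shortcuts, to show that a bounded change of edge weights can change $\tau_\infty$ by a factor of order $\log\log n$. We borrow these ideas. Hermon compares two reversible chains with different Dirichlet forms, whereas here the form is unchanged and the leading constant is found. The falling particle is a variant of the reversed winning streak chain [11]. Other sensitivity phenomena for Eulerian digraphs appear in [2], and examples of nonreversible samplers that converge slowly appear in [15].

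## 2. Preliminaries

### 2.1. Notation

We describe chains by their jump rates. Every generator has the form $r(K-I)$, and the theorems are unaffected by the time scale $r$. The semigroup of the reversibilization is $S_t$, with density $s_t$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

We will use, for every probability measure $\pi$ on a finite set and every $f\ge0$,
$$\operatorname{Var}(f)\le\operatorname{Ent}(f^2)\le\bigl(2+\log(1/\min\pi)\bigr)\operatorname{Var}(f).\tag{2.1}$$
The upper bound is (3.9) of [5], applied to $K(x,y)=\pi(y)$. For the lower bound, normalize $Ef^2=1$. Jensen's inequality then gives $\operatorname{Ent}(f^2)\ge-2\log Ef\ge1-(Ef)^2$.

### 2.2. Hypercontractivity

**PROOF OF THEOREM 1.1(i).** Let $f>0$ and $r\ge2$. Lemma 2.6 of [5] states that
$$\mathcal E(f,f^{r-1})\ge\frac2r\,\mathcal E(f^{r/2},f^{r/2}).$$
Formula (3.2) there states that $F(t)=\|H_tf\|_{r(t)}$ satisfies
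$$\dot F=F^{1-r}\Bigl[\frac{\dot r}{r^2}\operatorname{Ent}\bigl((H_tf)^r\bigr)-\mathcal E\bigl(H_tf,(H_tf)^{r-1}\bigr)\Bigr].$$
If $p\ge2$ and $r(t)=pe^{2\alpha t}$, these give $\dot F\le0$. This settles the case $p\ge2$. The case $q\le2$ follows by duality, because $K^*$ has the same constant $\alpha$. If $p<2<q$, factor through $\ell^2$ and use $T(p,q)=T(p,2)+T(2,q)$. □

### 2.3. Two facts about reversible chains

**LEMMA 2.1.** *Let $s_t^\circ$ be the density of a reversible chain killed at a state $o$. Then*
$$\|s_t^x-1\|_2^2=s_{2t}(x,x)-1\le s^\circ_{2t}(x,x)+\frac1{\pi(o)}-1.$$

**PROOF.** Decompose at the first visit to $o$, and note that $s_u(o,x)=S_u(x,o)/\pi(o)\le1/\pi(o)$ for all $u$. □

**LEMMA 2.2.** *Consider a symmetric generator on $n$ points which commutes with the averaging operator $\Pi$ of a partition into blocks. Assume that $\mathcal E(f,f)\ge\gamma\|f\|_2^2$ whenever $\Pi f=0$. If $\bar s_t$ is the density of the induced chain on blocks and $x$ lies in block $z$, then*
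$$s_t(x,x)\le\bar s_t(z,z)+ne^{-\gamma t}.$$

**PROOF.** The operator $S_t\Pi$ has density $\bar s_t$. The operator $S_t(I-\Pi)$ has norm at most $e^{-\gamma t}$. □

### 2.4. Transitive chains

Theorem 1.2 has no analogue for random walks on groups. Bernstein's inequality [1] states that $\operatorname{tr}(e^Ae^{A^{T}})\le\operatorname{tr}e^{A+A^{T}}$ for every real square matrix $A$. If a group acts transitively and preserves $K$, it yields
$$\|h_t^x\|_2^2=\operatorname{tr}(H_tH_t^*)\le\operatorname{tr}S_{2t}=\|s_t^x\|_2^2.$$
Hence $\tau_2(K)\le\tau_2(Q)$. So transitivity removes the loss in the last row of the table. By Theorem 1.1, it does not remove the loss in the other two.

## 3. A shuffle and the motion of one card

### 3.1. The shuffle

Let $n$ be large, and set
$$a=\lfloor\ell^2\rfloor,\qquad b=\lfloor(\log n)^2/4\rfloor.$$
For $a\le k\le b$, define
$$m_k=\lceil ne^{-\sqrt k}\rceil,\qquad J_k=4km_k,\qquad c_k=J_k-J_{k+1},$$
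with $J_{b+1}=0$. Since $m_k\ge\sqrt n$, we have $m_{k+1}/m_k=1-1/(2\sqrt k)+O(1/k)$ for $k<b$. Therefore, for $a\le k\le b$,
$$c_k\ge2m_k(\sqrt k-C)>0.\tag{3.1}$$

A *level* is an integer $z$ with $|z|\le b-a$. Its *height* is $k(z)=a+|z|$. Choose disjoint blocks of positions $B_z\subset\{1,\dots,n\}$ with $|B_z|=m_{k(z)}$. The remaining $m_o$ positions form the reservoir $B_o$. Writing $\pi(z)=|B_z|/n$, we have, uniformly in $z$ and $j\ge a$,
$$e^{-\sqrt{k(z)}}\le\pi(z)\le2e^{-\sqrt{k(z)}},\qquad \sum_{k(z)\ge j}\pi(z)\le C\sqrt j\,e^{-\sqrt j}.\tag{3.2}$$
In particular, the blocks fit and $\pi(o)\to1$.

Let $\Gamma\subset\mathfrak S_n$ be the subgroup preserving every block, including $B_o$. Mark one position $e_z$ in each block and consider the cycles
$$\sigma_z=(e_o\ e_z\ e_{z-1}\cdots e_0)\quad(z\ge0),\qquad \sigma_z=(e_o\ e_0\ e_{-1}\cdots e_z)\quad(z<0).$$
A deck $\omega\in\mathfrak S_n$ assigns a position to each card. The shuffle makes the following moves, where $g,g'$ are fresh independent uniform elements of $\Gamma$:

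1. At rate $n^2$, replace $\omega$ by $g\omega$.
2. For each level $z$, at rate $c_{k(z)}$, replace $\omega$ by $g\sigma_zg'\omega$.

This is a random walk on $\mathfrak S_n$. Its irreducibility follows from Proposition 4.2 below.

The position of a given card is a Markov chain with uniform stationary measure, which we call the *card chain*. Its generator commutes with averaging over blocks. The block containing the card is thus also a Markov chain, the *level chain*, with semigroup $\bar H_t$ and stationary measure $\pi$. It jumps from $z$ to $y$ at rate $\Phi(z,y)/|B_z|$, where $\Phi(z,y)$ is the total rate of the cycles sending $e_z$ to $e_y$. The nonzero values are, for $z\ge1$,
$$\Phi(z,z-1)=\Phi(1-z,-z)=J_{k(z)},\qquad \Phi(o,z)=\Phi(-z,o)=c_{k(z)},$$
and $\Phi(o,0)=\Phi(0,o)=J_a$. The reflection $z\mapsto-z$, fixing $o$, reverses time:
$$\pi(z)\bar H_t(z,y)=\pi(y)\bar H_t(-y,-z).\tag{3.3}$$

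### 3.2. The descent

**LEMMA 3.1.** *Start the level chain at $z\ge0$, and let $Y_t$ be binomial with parameters $k(z)$ and $e^{-4t}$.*

(i) *For every level $y\ge1$, $\bar H_t(z,y)\ge\mathbb P(Y_t=k(y))$.*

(ii) *If $a$ is a mode of $Y_t$, then $\bar H_t(z,0)\ge c/a$.*

**PROOF.** Until it reaches $a$, the height is a pure death process with rate $4k$ at $k$. The law of this death process at time $t$ is that of $Y_t$. This proves (i).

Let $\zeta$ be the time at which the death process reaches $a$. The level chain leaves $0$ at rate $(J_a+J_{a+1})/m_a\le8a$. By Jensen's inequality,
$$\bar H_t(z,0)\ge E\bigl[e^{-8a(t-\zeta)};\zeta\le t\bigr]\ge\Bigl(E\bigl[e^{-4a(t-\zeta)};\zeta\le t\bigr]\Bigr)^2=\mathbb P(Y_t=a)^2.$$
If $a$ is a mode, the mean and variance of $Y_t$ are at most $a+1$. Chebyshev's inequality then gives $\mathbb P(Y_t=a)\ge c/\sqrt a$. □

Suppose that $(z,t_1)$ and $(y,t_2)$ both satisfy the hypothesis of (ii). Passing through $0$ at time $t_1$ and using (3.3), we get
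$$\bar h_{t_1+t_2}(z,-y)\ge\frac{\bar H_{t_1}(z,0)\,\bar H_{t_2}(y,0)}{\pi(0)}\ge c\,a^{-2}e^{\sqrt a}.\tag{3.4}$$

### 3.3. The reversibilization

**LEMMA 3.2.** *The reversibilization of the card chain satisfies $\tau_2\le\frac12+C/\ell$.*

**PROOF.** Let $\bar L$ be the generator of the reversibilized level chain. From a level $z\ne0$ of height $k$, this chain moves to height $k-1$ at rate $2k$ and to height $k+1$ at rate at most $2k$. By (3.1), it jumps to $o$ at rate at least $\sqrt k-C$. From level $0$, it jumps to each of $\pm1$ at rate at most $2a$, and to $o$ at rate $4a$.

For $0\le t\le1$, set
$$u_t(z)=\exp\bigl\{(1-t)\sqrt{k(z)}+C_1t\bigr\},\qquad u_t(o)=0.$$
At height $k$, a step to a neighboring level changes $\sqrt k$ by at most $\delta=\sqrt k-\sqrt{k-1}\le k^{-1/2}$, with equality for a downward step. Hence, at $z\neq0$,
$$\frac{\bar Lu_t}{u_t}\le4k\bigl(\cosh((1-t)\delta)-1\bigr)-\sqrt k+C\le C+4-\sqrt k.$$
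At $z=0$ the same ratio is at most $4a(e^\delta-1)-4a\le-\sqrt a$. So $\partial_tu_t\ge\bar Lu_t$ away from $o$ if $C_1$ is large enough.

By the maximum principle, the semigroup killed at $o$ satisfies $\bar S_1^\circ u_0\le u_1\le e^{C_1}$. By (3.2), $\mathbf 1_y/\pi(y)\le u_0$ for every level $y$. Thus $\bar s_1^\circ\le e^{C_1}$. The killing rate is everywhere at least $\sqrt a-C$, so
$$\bar s^\circ_{1+v}\le\exp\{C_1-v(\sqrt a-C)\}.$$
This is at most $1/20$ for $v=C_2/\ell$. Apply Lemma 2.1, with $\pi(o)\to1$, and Lemma 2.2, with $\gamma=n^2$. They give $\|s^x_{(1+v)/2}-1\|_2^2\le1/20+o(1)\le e^{-2}$. □

**PROOF OF THEOREM 1.2.** Take the card chain. Start it at height $b$ on the positive side, and let $t=\frac14\log(b/2a)$. Then $Y_t$ has mean $2a$. By Lemma 3.1(i), the card is outside $B_o$ at time $t$ with probability $1-o(1)$. Since $\pi(o)\to1$,
$$\tau_1(K)\ge\tfrac14\log(b/2a)=\tfrac12(\ell-\log\ell)-O(1).$$
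Next, apply (3.4) with $z=y=b-a$ and $t_1=t_2=\frac14\log(b/a)$. The right side of (3.4) tends to infinity, so
$$\tau_\infty(K)\ge\tfrac12\log(b/a)=\ell-\log\ell-O(1).$$
Lemma 3.2 and the last inequality in (1.1) give $\alpha\ge1-C/\ell$. This proves the two lower bounds of the theorem and, with Lemma 3.2, the lower bound in (1.2).

The first inequality in (1.1) and the lower bound on $\tau_1(K)$ give $\alpha\le1+o(1)$. Hence $2\alpha\tau_2(Q)\to1$. The upper bound in (1.2) is immediate from (1.1). □

## 4. The log-Sobolev constant of the shuffle

### 4.1. Sampling without replacement

The following inequality is known (see [3] for a far more general result). We include a short proof.

**LEMMA 4.1.** *Let $U_1,\dots,U_m$ be a uniform sample without replacement from a set of size $N$. If $\varphi\ge0$ is a symmetric function of the sample, then*
$$\operatorname{Ent}(E[\varphi\mid U_1])\le\operatorname{Ent}(\varphi)/m.$$

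**PROOF.** Normalize $E\varphi=1$. Let $\mathsf H$ and $\mathsf I$ denote Shannon entropy and mutual information under the law with density $\varphi$. All the $U_j$ have the same distribution $\nu$ under this law. An independent $\nu$-distributed point falls in $\{U_1,\dots,U_{j-1}\}$ with probability $(j-1)\sum_x\nu(x)^2\ge(j-1)/N$, whereas $U_j$ never does. Thus
$$\mathsf I(U_j;U_1,\dots,U_{j-1})\ge\log\frac N{N-j+1}.$$
Consequently,
$$\operatorname{Ent}(\varphi)=\sum_{j=1}^m\bigl[\log(N-j+1)-\mathsf H(U_j\mid U_1,\dots,U_{j-1})\bigr]\ge m\,[\log N-\mathsf H(U_1)],$$
which is the claim. □

### 4.2. The whole deck

Each move displaces many cards. We charge the cost of $\sigma_z$ only to the card that passes between $B_z$ and the reservoir. The blocks are revealed one at a time, as in [13].

**PROPOSITION 4.2.** *The shuffle of Section 3.1 has log-Sobolev constant $\alpha\ge1-o(1)$.*

**PROOF.** List the levels in the order $0,1,-1,2,-2,\dots$, and index blocks, marked positions and heights by their rank $i\ge1$ in this list. Let $\rho_i$ be the corresponding cycle, or its inverse, chosen so that $\rho_i(e_i)=e_o$. This permutation fixes all other points of $B_i$, and all points of $B_j$ for $j>i$.

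Let $\omega$ be a uniform deck. Set $A_i=\omega^{-1}(B_i)$, and let $\mathcal F_i$ be generated by the $A_j$, $j\ge i$. It suffices to consider $f\ge0$. Define
$$F_i=E[f^2\mid\mathcal F_i]^{1/2},\qquad F=F_1,\qquad D_i=E\bigl(F(\rho_i\omega)-F(\omega)\bigr)^2.$$
The atoms of $\mathcal F_1$ are the cosets $\Gamma\omega$. Given $g'\omega$, both endpoints of a move of the second type are uniform on their cosets. The triangle inequality in $L^2$ therefore gives
$$\mathcal E(f,f)\ge n^2E\operatorname{Var}(f\mid\mathcal F_1)+\frac12\sum_ic_{k_i}D_i.\tag{4.1}$$
The chain rule for entropy reads
$$\operatorname{Ent}(f^2)=E\operatorname{Ent}(f^2\mid\mathcal F_1)+\sum_iE\operatorname{Ent}(F_i^2\mid\mathcal F_{i+1}).\tag{4.2}$$
By (2.1) and $2+\log n!\le n^2$, the first term on the right of (4.2) is at most the first term on the right of (4.1).

Fix $i$. Let $x=\omega^{-1}(e_i)$, and let $\mathcal G_i$ be generated by $\mathcal F_{i+1}$ and the set $A_i\setminus\{x\}$. Given $\mathcal F_{i+1}$, the set $A_i$ is a uniform subset of size $|B_i|$ of the remaining cards. The number of these cards is between $2|B_i|$ and $n$. Also, $x$ is uniform in $A_i$. Lemma A.1 and (3.2) yield
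$$E\operatorname{Ent}(F_i^2\mid\mathcal F_{i+1})\le w_i\,E\operatorname{Var}(F_i\mid\mathcal G_i),\qquad w_i=|B_i|\bigl(\sqrt{k_i}+19\bigr).\tag{4.3}$$

Put $\omega'=\rho_i\omega$ and $G_i=E[F(\omega')^2\mid\mathcal G_i,x]^{1/2}$. Since $F_i=E[F(\omega)^2\mid\mathcal G_i,x]^{1/2}$, the triangle inequality gives
$$E(F_i-G_i)^2\le D_i.$$

We claim that $G_i$ depends very little on $x$. The deck $\omega'$ is uniform, and $x$ is its card at position $e_o$. The field $\mathcal G_i$ records the contents of $B_i\setminus\{e_i\}$ and of the $B_j$, $j>i$, and these are the same in $\omega$ and $\omega'$. Given $\mathcal G_i$, the cards occupying $B_o$ in $\omega'$ therefore form a sample of size $m_o$ without replacement. The conditional expectation of $F(\omega')^2$ given this sample is symmetric in the sample. By (2.1), Lemma 4.1 and Jensen's inequality,
$$E\operatorname{Var}(G_i\mid\mathcal G_i)\le E\operatorname{Ent}(G_i^2\mid\mathcal G_i)\le\frac{E\operatorname{Ent}(F(\omega')^2\mid\mathcal G_i)}{m_o}\le\frac{\operatorname{Ent}(f^2)}{m_o}.$$
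Writing $F_i=(F_i-G_i)+G_i$, we obtain
$$E\operatorname{Var}(F_i\mid\mathcal G_i)\le(1+1/\ell)D_i+(1+\ell)\frac{\operatorname{Ent}(f^2)}{m_o}.\tag{4.4}$$

By (3.1), $w_i\le(1+o(1))c_{k_i}/2$, uniformly in $i$. By (3.2),
$$(1+\ell)\sum_iw_i/m_o=O\bigl(\ell\,ae^{-\sqrt a}\bigr)=o(1).$$
Combining (4.1)–(4.4) gives $(1-o(1))\operatorname{Ent}(f^2)\le(1+o(1))\mathcal E(f,f)$, with error terms independent of $f$. □

### 4.3. Hypercontractivity and entropy for the shuffle

**PROOF OF THEOREM 1.1(ii).** Both quantities in the statement are nonincreasing in time. By Proposition 4.2, for each fixed $t>s$ we have $s/\alpha\le t$ when $n$ is large. It is thus enough to prove lower bounds at fixed times $t$.

Fix $0<t<T(p,q)$. We can write $t=t_1+t_2$, with $t_1,t_2\ge0$ and
$$e^{2t_1}/q+e^{2t_2}/p'<1.\tag{4.5}$$
Indeed, take $t_2=0$ if $p\ge2$, and $t_1=0$ if $q\le2$. In the remaining case take $t_1<\frac12\log(q/2)$ and $t_2<\frac12\log(p'/2)$.

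Let $z\ge0$ be the level of height $\max\{a,\lceil ae^{4t_1}\rceil-1\}$, and define $y$ in the same way from $t_2$. These levels exist for large $n$, and they satisfy the hypothesis of Lemma 3.1(ii). Test $H_t$ on the indicator of the event that card 1 is in $B_{-y}$. By (3.2) and (3.4),
$$\|H_t\|_{p\to q}\ge\pi(z)^{1/q}\pi(y)^{1/p'}\bar h_t(z,-y)\ge c\,a^{-2}\exp\Bigl\{\sqrt a\Bigl(1-\frac{e^{2t_1}}q-\frac{e^{2t_2}}{p'}\Bigr)-o(1)\Bigr\}.$$
This tends to infinity by (4.5).

For entropy, fix $t>0$ and $0<\varepsilon<1/2$. Let $z>0$ have height $k=\lceil2ae^{4t}\rceil$, and let $\mu$ be uniform on the decks with card 1 in $B_z$. Then $\operatorname{Ent}(\mu)\le\sqrt k$. Let $A$ be the event that card 1 has height at least $j=(1-\varepsilon)ke^{-4t}>a$. Lemma 3.1(i) gives $\mu H_t(A)\to1$. Using (3.2),
$$\operatorname{Ent}(\mu H_t)\ge\mu H_t(A)\log\frac1{\pi(A)}-\log2\ge(1-o(1))\sqrt j.$$
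The ratio of the two entropies is thus at least $\sqrt{1-\varepsilon}\,e^{-2t}-o(1)$. Let $n\to\infty$, and then $\varepsilon\downarrow0$ and $t\downarrow s$. The matching upper bound is Theorem 3.6 of [5]. □

## 5. Eulerian graphs of bounded degree

This section proves Theorem 1.3. The feeding edges are replaced by a tree, and the variable rates by paths that delay the walk. We first build an undirected multigraph and then orient it.

### 5.1. The undirected graph

Let $N$ be large, and now set $a=\lceil\sqrt N\rceil$ and $r=\lceil\log_2N\rceil$. Choose a tree $\mathcal T$, rooted at $o$, with leaves $v_a,\dots,v_N$, where $v_k$ has depth $k$. We require that each vertex have at most two children, and at most one if its depth is $r$ or more.

Add the *rail* edges $\{v_k,v_{k-1}\}$, $a<k\le N$. At each $v_k$, attach a path
$$W_k=\{v_{k,0}=v_k,\ v_{k,1},\dots,v_{k,d_k}\},\qquad d_k=\lfloor\log_4(N/k)\rfloor.$$
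Call the resulting graph the *skeleton*. Let $\eta(v)$ be the depth for $v\in\mathcal T$, and set $\eta(v_{k,j})=k-j$. Along each edge, $\eta$ changes by one. Give weight 4 to the rail edges and to the tree edge at $v_N$, weight 3 to all other tree edges, and weight 1 to the edges of the $W_k$.

Replace each skeleton vertex $v$ by a block $B_v$ of $4^{N+1-\eta(v)}$ points. For each edge $\{u,v\}$ of weight $w$ with $\eta(u)=\eta(v)-1$, choose a four-to-one map $B_u\to B_v$, and join each point to its image by $w$ parallel edges. Finally, put on each block a bounded degree expander with spectral gap at least an absolute constant $\gamma$. The block sizes are perfect squares, so the graphs of [6] will do.

The resulting multigraph has bounded degree. Consider the walk that crosses each edge at rate 1. It induces a chain on the skeleton, which crosses an edge of weight $w$ at rate $4w$ in the direction of decreasing $\eta$, and at rate $w$ in the other direction. Summing the block sizes gives
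$$4^{N+1}\le n\le3\cdot4^{N+1},\qquad\pi(v)\ge\tfrac134^{-\eta(v)},\qquad\pi\Bigl(\bigcup_kW_k\Bigr)=o(1).\tag{5.1}$$

**LEMMA 5.1.** *The walk on this multigraph satisfies $\tau_2\le CN$.*

**PROOF.** For $a\le j\le N+1$, let $\Omega_j$ be the skeleton with $o$ and all $W_k$, $k<j$, removed. We first show that there is a time $t=C_1N$ such that, for all $v$ and $j$,
$$\mathbb P_v(\text{the skeleton chain stays in }\Omega_j\text{ up to time }t)\le8^{-j}.\tag{5.2}$$

Erase the time spent outside $\mathcal T$. Away from $o$, the remaining chain decreases $\eta$ at rate at least 12 and increases it at rate at most 6. Its generator thus maps $V=(3/2)^\eta$ to a function bounded by $-V$ off $o$. The time $\zeta_1$ spent in $\mathcal T$ before hitting $o$ therefore satisfies
$$\mathbb P_v(\zeta_1>u)\le(3/2)^Ne^{-u}.$$

For the same chain, stopped at $o$, $2^\eta$ is a supermartingale. From a leaf $v_k$, the chain jumps to the parent with probability at least $1/3$. It then reaches depth $r$ before returning to $v_k$ with probability at least $1/2$. From there, it reaches $o$ before depth $a$ with probability at least $1-2^{r-a}\ge1/2$. So the expected number of visits to leaves before hitting $o$ is bounded. The same is then true of the expected number of excursions outside $\mathcal T$.

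From any point of $W_k$, the mean time to reach $v_k$ is at most $4^{d_k}\le N/k$. Hence the time $\zeta_2$ spent in $\bigcup_{k\ge j}(W_k\setminus\{v_k\})$ before hitting $o$ has mean at most $CN/j$, from every starting point. Markov's inequality and the strong Markov property, applied $4j$ times, give $\mathbb P_v(\zeta_2>8CN)\le16^{-j}$. Together with the bound on $\zeta_1$, this proves (5.2).

Now consider paths of duration $2t$ from $v$ to $v$ which avoid $o$. Classify them by the least $j$ such that they meet $W_j$. Let $\zeta$ be the hitting time of $W_j$, and let $\bar s^{(j)}$ be the density of the skeleton chain killed outside $\Omega_j$. Class $j$ contributes to $\bar s^\circ_{2t}(v,v)$ the amount
$$E_v\bigl[\bar s^{(j)}_{2t-\zeta}(X_\zeta,v);\ \zeta\le2t,\ X\text{ stays in }\Omega_j\text{ up to }\zeta\bigr].$$
By symmetry of $\bar s^{(j)}$ and (5.1), for $y\in W_j$,
$$\bar s_u^{(j)}(y,v)\le3\cdot4^j\,\mathbb P_v(X\text{ stays in }\Omega_j\text{ up to }u).$$
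One of $\zeta$ and $2t-\zeta$ is at least $t$. By (5.2), class $j$ thus contributes at most $6\cdot2^{-j}$. Paths meeting no $W_j$ contribute at most $3\cdot4^N8^{-N-1}$. Hence $\bar s^\circ_{2t}(v,v)\le1$, and Lemma 2.1 gives $\|\bar s_t^v-1\|_2^2\le3$.

By interlacing, the spectral gap of the skeleton chain is at least the bottom eigenvalue of the chain killed at $o$. By (5.2) with $j=a$, this is at least $1/t$. So $\|\bar s^v_{C_2N}-1\|_2^2\le1/20$ for a suitable $C_2$. Lemma 2.2 and (5.1) finish the proof. □

### 5.2. The orientation

**PROOF OF THEOREM 1.3.** We construct a circulation on the multigraph with absolute value at most 1 on each edge. It vanishes on the expanders and along the paths $W_k$.

For $k>a$, send one unit along each rail edge from $B_{v_k}$ to $B_{v_{k-1}}$, and one unit along each tree edge into $B_{v_k}$. Each point of $B_{v_k}$ then sends 16 units and receives 16. Each point of $B_{v_a}$ receives 4 units, and returns them evenly along its 12 tree edges. In total, the leaves return to the tree as much as they take from it.

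Let $u\ne o$ be a nonleaf vertex of $\mathcal T$. There are $12|B_u|$ edges from the block of its parent to $B_u$. Spread evenly over them the net amount taken by the leaves below $u$. This amount has absolute value at most
$$16\sum_{k>\eta(u)}|B_{v_k}|\le\tfrac{16}3|B_u|.$$
Since the connections between blocks are biregular, flow is conserved at every point.

By pushing flow around cycles of edges with noninteger values, we obtain a circulation with values in $\{-1,0,1\}$, without changing any value that was already an integer. Replace each edge by two arcs. Both follow the flow if it is nonzero, and they have opposite directions otherwise. The resulting directed multigraph is connected and Eulerian, hence strongly connected. Add loops to make all degrees equal to a constant $d$. The walk crossing each arc at rate 1 has generator $d(K-I)$. Its reversibilization is the walk of Lemma 5.1, for which $\tau_\infty\le CN$.

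Start the directed walk in $B_{v_N}$. For $k>a$, it can leave the blocks of $W_k$ only by moving from $B_{v_k}$ to $B_{v_{k-1}}$, at rate 32. The successive times $\xi_N,\dots,\xi_{a+1}$ spent in the $W_k$ are independent, and
$$E\xi_k=\frac1{32}\sum_{j=0}^{d_k}4^j\ge\frac N{128k}.$$
The mean exit time from any point of $W_k$ is at most $CN/k$, so $E\xi_k^2\le C(N/k)^2$. Thus $\sum\xi_k$ has mean at least $cN\log N$ and variance at most $CN^2/a$.

With probability $1-o(1)$, the walk is therefore still in the blocks of $\bigcup W_k$ at time $\frac c2N\log N$. By (5.1), these blocks have stationary mass $o(1)$. Hence $\tau_1\ge\frac c2N\log N$. Since $\log N\sim\log\log n$, the theorem follows. □

## APPENDIX

This appendix proves the inequality used in (4.3). The argument is the induction of Lee and Yau [10]. We keep track of the sign of each increment, because Section 4 needs the coefficient 1 in front of the logarithm.

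**LEMMA A.1.** *Let $1\le m\le n/2$. Let $A$ be a uniform $m$-subset of an $n$-set, and let $x$ be uniform in $A$. For every $F\ge0$,*
$$\operatorname{Ent}(F(A)^2)\le m\bigl(\log(n/m)+19\bigr)\,E\operatorname{Var}\bigl(F(A)\mid A\setminus\{x\}\bigr).$$

**PROOF.** We start with two points. If $f$ equals $u$ with probability $p$ and $v$ otherwise, where $u\ge v\ge0$, then
$$\operatorname{Ent}(f^2)\le\bigl(\log(1/p)+8\bigr)\,p(1-p)(u-v)^2.\tag{A.1}$$
For $p\le1/2$, this follows from (2.1). For $p>1/2$, use $\operatorname{Ent}(f^2)\le\operatorname{Var}(f^2)/Ef^2$ and $(u+v)^2\le8Ef^2$.

Now allow any $1\le m\le n-1$. Let $A^{yz}$ be the image of $A$ under the transposition $(y\ z)$, and set
$$D(F)=\sum_{y<z}E\bigl(F(A^{yz})-F(A)\bigr)^2,\qquad\Lambda(n,m)=\log\frac{n^2}{m(n-m)}.$$
Let $\kappa(n,m)$ be the best constant in $\operatorname{Ent}(F^2)\le\kappa D(F)/(2n)$. We prove by induction on $n$ that $\kappa(n,m)\le\Lambda(n,m)+18$.

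For each point $y$, write
$$\operatorname{Ent}(F^2)=E\operatorname{Ent}(F^2\mid\mathbf 1_{y\in A})+\operatorname{Ent}\bigl(E[F^2\mid\mathbf 1_{y\in A}]\bigr),$$
and sum over $y$. A transposition that changes $A$ leaves untouched $m-1$ points of $A$ and $n-m-1$ points of its complement. So the first terms add up to at most
$$\frac{(m-1)\kappa(n-1,m-1)+(n-m-1)\kappa(n-1,m)}{2(n-1)}\,D(F),$$
where terms with coefficient zero are omitted.

For the second terms, put $p=m/n$, $u_y=E[F^2\mid y\in A]^{1/2}$ and $v_y=E[F^2\mid y\notin A]^{1/2}$. Given $y\in A$, exchanging $y$ with a uniform $z\notin A$ produces a uniform set not containing $y$. The triangle inequality therefore gives
$$p\,(u_y-v_y)_+^2\le\frac1{n-m}\sum_zE\Bigl[\mathbf 1_{\{y\in A,\,z\notin A\}}\bigl(F(A)-F(A^{yz})\bigr)_+^2\Bigr].$$
By symmetry, the positive parts account for exactly half of $D(F)$. Hence
$$\sum_yp(1-p)(u_y-v_y)_+^2\le\frac{D(F)}{2n}.$$
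Passing to complements gives the same bound for $(v_y-u_y)_+^2$. By (A.1), the second terms add up to at most $(\Lambda+16)D(F)/(2n)$, where $\Lambda=\Lambda(n,m)$. Thus
$$\kappa(n,m)\le\frac{(m-1)\kappa(n-1,m-1)+(n-m-1)\kappa(n-1,m)}{n-1}+\frac{\Lambda+16}n.$$
This settles $n=2$. For larger $n$, use
$$\Lambda(n-1,m-1)\le\Lambda+\frac1{m-1},\qquad\Lambda(n-1,m)\le\Lambda+\frac1{n-m-1}.$$
The induction hypothesis then yields
$$\kappa(n,m)\le\frac{(n-2)(\Lambda+18)+2+\Lambda+16}{n-1}=\Lambda+18.$$

Finally,
$$E\operatorname{Var}\bigl(F(A)\mid A\setminus\{x\}\bigr)=\frac{D(F)}{2m(n-m+1)}\ge\frac{D(F)}{2mn},$$
and $\Lambda\le\log(n/m)+1$ when $m\le n/2$. □
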